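\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Wall}{\mathcal W_{\rm all}}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\DeclareMathOperator{\Rad}{Rad}
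\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Sample complexity of graph Barron spaces]{Sample Complexity of Graph Barron Spaces and Localization of Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph Barron space consists of the functions of graph signals realized by shallow graph convolutional neural networks of unlimited width. In this paper, we determine the sample complexity of its unit ball in the Euclidean setting, for every graph, every symmetric graph shift and polynomial filters of every degree $L$. For all sample sizes $S>L$, the minimax risk and the Rademacher complexity equal $\kappa/\sqrt S$ up to absolute constants, where $\kappa$ is the norm of the maximal operator associated with the filters. For unrestricted spectral filters, $\kappa^2$ is the norm of the eigenfunction correlator from the theory of Anderson localization. It has order $N$ on the path with $N$ vertices, while arbitrarily weak random self-loops reduce it to $O(\log N)$. We also show that the correlator decides whether networks of any fixed depth can be learnt at a dimension-free rate, and that sparsity of the input signals does not restore such a rate.
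\end{abstract}

\maketitle

\section{Introduction}

Measurements taken on a network form a signal on a graph $\mathcal G$, and many tasks amount to learning a function of that signal from examples. A graph convolutional neural network (GCNN) approaches such a task by filtering the signal in the eigenbasis of a graph shift $\bS$, such as the adjacency matrix or the Laplacian \cite{Bruna,Defferrard}. On a graph of order $N$, a shallow GCNN has output
\begin{equation}\label{gcnn.def}
\frac1M\sum_{m=1}^M\ba_m^T\sigma(\bH_m\bx+\bc_m),\quad \bx\in\R^N,
\end{equation}
where $\sigma(t)=\max(0,t)$ acts on each component, $\ba_m,\bc_m\in\R^N$, and the filters $\bH_m$ belong to a convolution space $\W$. The usual choices for $\W$ are the space of all spectral filters, and the space of polynomials in $\bS$ of degree at most $L$, which gives the ChebNet.

Barron spaces describe the functions that shallow networks of unlimited width represent with bounded weights \cite{Bach,Barron,EMW}. Chung and Sun \cite{CS} introduced such a space for the networks \eqref{gcnn.def}, with a general norm on graph signals. For the $\ell^\infty$-norm they proved that its unit ball has Rademacher complexity $O(\sqrt{\log (2N)/S})$ on $S$ samples \cite[Theorem 5.1]{CS}. That estimate is the same for all graphs, and it is also the estimate for fully connected networks. It does not cover the Euclidean norm. This is the norm preserved by the graph Fourier transform, for which the norm of a filter is its largest frequency response, and it is the norm used for continuum limits of the same networks \cite{TBI}.

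In the Euclidean setting, Vardi, Shamir and Srebro \cite{VSS} showed that a bound on the operator norm of a general hidden layer does not give a size-independent sample complexity. For a convolutional layer they obtained an upper bound in terms of the overlap between patches. Long and Sedghi \cite{LS} gave bounds in terms of the number of parameters. Behboodi and Cesa \cite{BC} found the sharp Rademacher complexity of group convolutions with average pooling under an $\ell^2$ constraint on the filter taps, which is $\sqrt{N/S}$ when the pooling vector is rescaled to unit length. On general graphs, and for related models, there are upper bounds in terms of the maximal degree \cite{GJJ,LUZ}, or in terms of the eigenvalues and the spectral energy of the input \cite{MMTGM}. We are not aware of an earlier estimate for GCNNs that depends on the graph and is sharp on every graph.

\medskip

In this paper, we ask how many samples are needed to learn a function in the graph Barron space, and which property of the graph determines that number. The answer is expressed through the maximal filtering operator
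\begin{equation*}
(\M\bx)(n)=\max\big\{|(\bH\bx)(n)|:\ \bH\in\W,\ \|\bH\|_{2\to2}\le1\big\}
\end{equation*}
and its norm $\kappa=\max_{\|\bx\|_2\le1}\|\M\bx\|_2$. Our main results are the following.

\begin{itemize}
\item[(i)] For every graph, every symmetric shift, every filter degree $L$ and every $S>L$, the minimax risk and the Rademacher complexity of the unit Barron ball equal $\kappa/\sqrt S$ up to absolute constants, see Theorem \ref{main.thm}. There is no assumption on the spectrum and no logarithmic loss, and the lower bound holds for all learning algorithms.

\item[(ii)] For unrestricted spectral filters, $\kappa^2$ is the norm of the eigenfunction correlator, see Corollary \ref{correlator.cor}. It has the largest possible order $\dim\W$ when the eigenvectors are delocalized, and it is $O(\log N)$ on a weakly disordered path, see Theorem \ref{flat.thm} and Corollary \ref{anderson.cor}.

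\item[(iii)] With unrestricted spectral filters, GCNNs of any fixed depth can be learnt at a rate $O(S^{-1/2})$, uniformly over a family of graphs, if and only if the correlators have bounded norms, see Theorem \ref{deep.thm}.

\item[(iv)] The logarithmic dependence on $N$ in \cite{CS} is special to the $\ell^\infty$-norm. For delocalized eigenvectors the sample complexity in the $\ell^p$-norm, $2<p<\infty$, has order $N^{2/p}$. In the Euclidean norm it can be nearly linear in $N$ even for signals with polylogarithmically many nonzero entries, see Theorems \ref{lp.thm} and \ref{sparse.thm}.
\end{itemize}

The main difficulty is the lower bound in (i). The spectrum is an arbitrary finite subset of the line, and we need bounded polynomials that switch many spectral bands on and off independently, with no increase of the degree. We construct the bands from an extremal function of the spectrum. The resulting polynomials decay too slowly to be summed absolutely, and we cancel their tails by vector balancing.

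The paper is arranged as follows. Section \ref{prelim.section} contains the definitions. In Section \ref{main.section}, we characterize the sample complexity by the maximal filtering operator. In Section \ref{local.section}, we relate it to localization of eigenvectors and consider deep networks. In Section \ref{other.section}, we treat other norms and sparse signals. The proofs of the theorems are gathered in Section \ref{proofs.section}, and the last section discusses what remains open.

\section{Preliminaries}\label{prelim.section}

Let $\mathcal G=(V,E)$ be a weighted undirected graph with $V=\{1,\ldots,N\}$ and geodesic distance $\rho$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Absolute values of vectors and matrices, and inequalities between vectors, are taken entrywise.

\subsection{Graph shifts and graph convolution}

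A \emph{graph shift} is a real symmetric matrix $\bS$ with $\bS(n,n')=0$ whenever $\rho(n,n')\ge2$. Let $\Lambda$ be the set of its distinct eigenvalues and $\bP_\lambda$, $\lambda\in\Lambda$, its spectral projections. Write $\Pi_L$ for the real polynomials of degree at most $L$, and set
\begin{equation*}
\W_L=\{h(\bS):h\in\Pi_L\},\qquad d_L=\dim\W_L=\min(L+1,\#\Lambda).
\end{equation*}
We have $\|h(\bS)\|_{2\to2}=\|h\|_\Lambda:=\max_{\lambda\in\Lambda}|h(\lambda)|$.

More generally, let $\bS_1,\ldots,\bS_K$ be commuting graph shifts and let $\Wall$ be the algebra of all polynomials in them. A \emph{convolution space} is a linear subspace $\W\subset\Wall$ containing the identity. When the joint spectrum is simple, as assumed in \cite{CS}, the algebra $\Wall$ consists of all matrices that are diagonal in the common orthonormal eigenbasis $\bU=[\bu_1,\ldots,\bu_N]$. These are the graph convolutions $\bx\mapsto\mathbf b*\bx$. A generic linear combination $\bS$ of $\bS_1,\ldots,\bS_K$ is a graph shift that separates the points of the joint spectrum, and for that shift
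\begin{equation}\label{all.eq}
\Wall=\W_{N-1}.
\end{equation}

\subsection{Graph Barron spaces}

Let $2\le p<\infty$ and $1/p+1/p'=1$. Unless stated otherwise, the domain $\Omega$ is the closed unit ball of $\ell^p(V)$. Denote by $\F_p(\W)$ the set of functions
\begin{equation*}
f(\bx)=\int\ba^T\sigma(\bH\bx+\bc)\,\mu(d\ba,d\bH,d\bc),\quad\bx\in\Omega,
\end{equation*}
where $\mu$ is a probability measure on
\begin{equation*}
\big\{(\ba,\bH,\bc)\in\R^N\times\W\times\R^N:\ \|\ba\|_{p'}\le1,\ \|\bH\|_{p\to p}+\|\bc\|_p\le1\big\}.
\end{equation*}
By \cite[Lemma 7.2]{CS}, this is the unit ball of the \emph{graph Barron space}, with the operator norm as convolution norm. It is convex and symmetric, and its members are bounded by one. Since $|t|=\sigma(t)+\sigma(-t)$,
\begin{equation}\label{abs.eq}
\tfrac12\ba^T|\bH\bx|\in\F_p(\W)\quad\text{if }\bH\in\W,\ \|\bH\|_{p\to p}\le1\text{ and }\|\ba\|_{p'}\le1.
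\end{equation}
We abbreviate $\F(\W)=\F_2(\W)$.

\subsection{Rademacher complexity and minimax risk}

For a class $\F$ of functions from $\Omega$ to $[-1,1]$, define
\begin{equation*}
\Rad_S(\F)=\sup_{\bx_1,\ldots,\bx_S\in\Omega}\E\sup_{f\in\F}\frac1S\sum_{i=1}^S\xi_if(\bx_i),
\end{equation*}
where the $\xi_i$ are independent uniform signs, and
\begin{equation*}
\Risk_S(\F)=\inf_{\hat f}\sup_\nu\Big(\E|\hat f(\bx)-y|-\inf_{f\in\F}\E|f(\bx)-y|\Big).
\end{equation*}
Here $\nu$ runs over the probability measures on $\Omega\times[-1,1]$, the predictor $\hat f$ is produced by an arbitrary algorithm from $S$ independent samples of $\nu$, and $(\bx,y)$ is a further independent sample. Empirical risk minimization gives
\begin{equation}\label{erm.eq}
\Risk_S(\F)\le2\Rad_S(\F),
\end{equation}
see \cite[Theorem 26.3 and Lemma 26.9]{SB}.

We say that $\F$ \emph{shatters} $\by_1,\ldots,\by_m\in\Omega$ with \emph{margins} $\gamma=(\gamma_1,\ldots,\gamma_m)\in(0,1]^m$ if for every $\xi\in\{-1,1\}^m$ some $f\in\F$ satisfies $\xi_jf(\by_j)\ge\gamma_j$ for all $j$. The following lemma is an application of Assouad's method \cite{Tsybakov}, see Section \ref{assouad.pf} for the proof.

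\begin{lemma}\label{assouad.lem}
If a convex class $\F$ shatters $m$ signals with margins $\gamma$, then
$\Risk_S(\F)\ge\|\gamma\|_2/(8\sqrt{\max(S,m)})$ for all $S\ge1$.
\end{lemma}

\section{Sample complexity and maximal filtering operators}\label{main.section}

Define the \emph{maximal filtering operator} of a convolution space $\W$ and its norm by
\begin{equation*}
(\M\bx)(n)=\max_{\bH\in\W,\ \|\bH\|_{p\to p}\le1}|(\bH\bx)(n)|,\qquad
\kappa_p(\W)=\max_{\|\bx\|_p\le1}\|\M\bx\|_p,
\end{equation*}
and write $\kappa=\kappa_2$. Thus $\kappa_p\ge1$ measures how much a signal can be amplified when each vertex chooses its own filter. A neuron of a GCNN uses one filter at all vertices. Nevertheless, our main theorem shows that $\kappa$ determines the complexity of the network.

\begin{theorem}\label{main.thm}
There are absolute constants $c,C>0$ such that, for every graph, every graph shift, and all $L\ge0$ and $S\ge1$,
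\begin{equation}\label{main.eq}
\frac{c\,\kappa(\W_L)}{\sqrt{\max(S,d_L)}}\le\Risk_S(\F(\W_L))\le2\Rad_S(\F(\W_L))\le\frac{C\,\kappa(\W_L)}{\sqrt S}.
\end{equation}
In particular, all four quantities are comparable when $S\ge d_L$.
\end{theorem}

Therefore, for every accuracy $\epsilon<c\,\kappa(\W_L)/\sqrt{d_L}$, the number of samples that is necessary and sufficient has order $\kappa(\W_L)^2\epsilon^{-2}$. The upper bound holds in greater generality, see Section \ref{upper.pf} for the proof.

\begin{theorem}\label{upper.thm}
For every convolution space $\W$, $2\le p<\infty$ and $S\ge1$,
\begin{equation*}
\Rad_S(\F_p(\W))\le C\sqrt p\,\kappa_p(\W)\,S^{-1/2}.
\end{equation*}
\end{theorem}

The lower bound rests on a decomposition of the spectrum into bands. Given a partition $I_1,\ldots,I_m$ of $\Lambda$ and a vector $\ba\ge\mathbf 0$ with $\|\ba\|_2=1$, set
\begin{equation*}
\bP_j=\sum_{\lambda\in I_j}\bP_\lambda,\qquad
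\beta_j(\ba)=\max\big\{\ba^T|\by|:\ \bP_j\by=\by,\ \|\by\|_2\le1\big\},
\end{equation*}
and $\beta(\ba)=(\beta_j(\ba))_{1\le j\le m}$. The number $\beta_j(\ba)\in[0,1]$ is close to one when some signal in the $j$-th band has nearly the spatial profile $\ba$.

\begin{theorem}\label{band.thm}
There is a partition $I_1,\ldots,I_m$ of $\Lambda$, depending only on $\Lambda$ and $L$, with $d_L\le m\le Cd_L$ and the following properties.
\begin{itemize}
\item[(i)] $\kappa(\W_L)\le C\max_\ba\|\beta(\ba)\|_2$.
\item[(ii)] For every unit vector $\ba\ge\mathbf 0$, the class $\F(\W_L)$ shatters a set of at most $m$ signals with margins $\gamma$ satisfying $\|\gamma\|_2\ge c\|\beta(\ba)\|_2$.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{band.pf}. Theorem \ref{main.thm} follows at once from \eqref{erm.eq}, Lemma \ref{assouad.lem} and Theorems \ref{upper.thm} and \ref{band.thm}. Applying the same results with $S=m$ reverses the inequality in (i), so that
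\begin{equation}\label{band.eq}
\kappa(\W_L)^2\asymp\max_\ba\sum_{j=1}^m\beta_j(\ba)^2.
\end{equation}
This formula separates the two roles of the graph. The eigenvalues decide which bands a filter of degree $L$ can resolve. The eigenvectors decide how many of these bands can occupy the same part of the graph, and that number governs the sample complexity.

\section{Learnability and localization of eigenvectors}\label{local.section}

In Section \ref{shallow.subsection}, we evaluate $\kappa$ for delocalized and for localized eigenvectors. In Section \ref{deep.subsection}, we show that the resulting criterion for dimension-free learning does not depend on the depth.

\subsection{Shallow networks}\label{shallow.subsection}

For shifts with simple joint spectrum, the \emph{eigenfunction correlator} is the matrix
\begin{equation*}
\bQ=|\bU||\bU|^T,\qquad \bQ(n,n')=\sum_{k=1}^N|\bu_k(n)||\bu_k(n')|.
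\end{equation*}
Its decay away from the diagonal is a standard formulation of Anderson localization \cite{AW}. For $\W=\Wall$ the frequency response is an arbitrary vector in $[-1,1]^N$, and so $\M\bx=|\bU||\bU^T\bx|$. Together with \eqref{all.eq} and Theorem \ref{main.thm}, this gives the following explicit formula.

\begin{corollary}\label{correlator.cor}
If the joint spectrum is simple, then $\kappa(\Wall)^2=\|\bQ\|_{2\to2}$, and
\begin{equation*}
\Risk_S(\F(\Wall))\asymp\Rad_S(\F(\Wall))\asymp\sqrt{\|\bQ\|_{2\to2}/S},\quad S\ge N.
\end{equation*}
\end{corollary}

Delocalized eigenvectors are the worst case for every degree, see Section \ref{flat.pf} for the proof.

\begin{theorem}\label{flat.thm}
Every convolution space satisfies $\kappa(\W)^2\le\dim\W$. If
\begin{equation}\label{flat.eq}
\bP_\lambda(n,n)\le B\,\frac{\tr\bP_\lambda}{N}\quad\text{for all }\lambda\in\Lambda\text{ and }n\in V,
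\end{equation}
then $\kappa(\W_L)^2\ge c\,d_L/B$ for all $L\ge0$.
\end{theorem}

For the adjacency matrix, \eqref{flat.eq} holds with $B=1$ on vertex-transitive graphs, and with $B=2^r$ on $r$-dimensional grids, whose eigenvectors are products of sines. On vertex-transitive graphs and on grids of fixed dimension, the minimax risk therefore has order $\min(1,\sqrt{d_L/S})$ for all $S\ge1$.

For localized eigenvectors the situation is different. The entries of $\bQ$ lie in $[0,1]$, and its norm is at most its largest row sum. Hence for every $R\ge0$,
\begin{equation*}
\|\bQ\|_{2\to2}\le\max_n\#\{n':\rho(n,n')\le R\}+\sum_{\rho(n,n')>R}\bQ(n,n').
\end{equation*}
Taking expectations proves the next result.

\begin{corollary}\label{anderson.cor}
Let $\bS$ be a random graph shift with simple spectrum. Suppose that $\E\bQ(n,n')\le Ae^{-\rho(n,n')/\ell}$ for all $n,n'\in V$, where $A\ge1$ and $\ell>0$. Then
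\begin{equation*}
\E\,\kappa(\Wall)^2\le1+\max_n\#\{n':\rho(n,n')\le\ell\ln(AN^2)\}.
\end{equation*}
\end{corollary}

For example, let $\bS$ be the adjacency matrix of the path, with independent self-loop weights uniformly distributed on $[0,w]$. For each $w>0$, the estimate of Kunz and Souillard \cite{KS} gives the hypothesis of Corollary \ref{anderson.cor} with $A$ and $\ell$ depending only on $w$, see also \cite[Chapter 12]{AW}. Thus
\begin{equation*}
\kappa(\Wall)^2\asymp N\ \text{ if }w=0,\qquad \E\,\kappa(\Wall)^2\le C_w\ln(2N)\ \text{ if }w>0.
\end{equation*}
In both cases $\bS$ is a Jacobi matrix, so its spectrum is simple and the first row of $\bU$ has no zero entry. Both networks therefore have the same number of parameters per neuron, and both are universal by \cite[Theorem 4.5]{CS}. The eigenvalues of the two shifts differ by at most $w$, while their sample complexities are exponentially far apart.

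\subsection{Deep networks}\label{deep.subsection}

Let $\mathcal Z_0$ consist of the map $\bx\mapsto\bx$ on the Euclidean unit ball. Let $\mathcal Z_{l+1}$ consist of the maps
\begin{equation}\label{layer.def}
\bx\longmapsto\sigma\Big(\sum_{m=1}^M\bH_m\bz_m(\bx)+\bc\Big),\qquad\sum_{m=1}^M\|\bH_m\|_{2\to2}+\|\bc\|_2\le1,
\end{equation}
where $M\ge1$, $\bH_m\in\Wall$ and $\bz_m\in\mathcal Z_l$. All these maps take values in the unit ball. Denote by $\F^{(D)}$ the closed convex hull in $C(\Omega)$ of the functions $\ba^T\bz$ with $\|\ba\|_2\le1$ and $\bz\in\mathcal Z_D$. Then $\F^{(1)}=\F(\Wall)$.

\begin{theorem}\label{deep.thm}
If the joint spectrum is simple, then for all $D\ge1$ and $S\ge1$,
\begin{equation*}
\frac{c\,\|\bQ\|_{2\to2}^{1/2}}{\sqrt{\max(S,N)}}\le\Risk_S(\F^{(D)})\le\frac{C^D\|\bQ\|_{2\to2}^{D-1/2}}{\sqrt S}.
\end{equation*}
Hence, for any fixed $D$, the quantity $\sup_S\sqrt S\,\Risk_S(\F^{(D)})$ is bounded over a family of graphs and shifts if and only if $\|\bQ\|_{2\to2}$ is bounded over that family.
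\end{theorem}

The proof is given in Section \ref{deep.pf}.

\section{Other norms and sparse graph signals}\label{other.section}

In this section, we examine two ways in which one might hope to recover a logarithmic dependence on $N$ for delocalized eigenvectors. The first is to use an $\ell^p$-norm with large finite $p$, see Section \ref{lp.pf} for the proof.

\begin{theorem}\label{lp.thm}
Let $2<p<\infty$. Suppose that the joint spectrum is simple and $\|\bu_k\|_\infty^2\le B/N$ for all $k$. Then for all $S\ge1$,
\begin{equation*}
c_{p,B}\min\big(1,N^{1/p}S^{-1/2}\big)\le\Risk_S(\F_p(\Wall))\le C\sqrt p\,N^{1/p}S^{-1/2},
\end{equation*}
where $c_{p,B}>0$ depends only on $p$ and $B$.
\end{theorem}

The second is to restrict the domain to sparse signals, which is the leading example of a domain in \cite{CS}. On a graph with flat eigenvectors a sparse signal cannot be concentrated on a few frequencies, so the signals used for Theorem \ref{band.thm} are excluded. A polynomial lower bound still holds, see Section \ref{sparse.pf} for the proof.

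\begin{theorem}\label{sparse.thm}
Let $0<\alpha<1$, and consider hypercubes with the coordinate flips as graph shifts. For infinitely many orders $N$ there is an integer $s\le(\ln N)^{1/\alpha}$ such that, on the domain of signals with $\|\bx\|_2\le1$ and at most $s$ nonzero entries,
\begin{equation*}
\Risk_S(\F(\Wall))\ge\frac1{64s^2}\min\Big(1,\sqrt{\frac{N^{1-\alpha}}{sS}}\Big),\quad S\ge1.
\end{equation*}
\end{theorem}

In particular, the sample complexity on $s$-sparse signals has no bound that is polynomial in $s$, $\log N$ and the inverse accuracy.

\section{Proofs}\label{proofs.section}

In this section, we prove Lemma \ref{assouad.lem} and Theorems \ref{upper.thm}, \ref{band.thm}, \ref{flat.thm}, \ref{deep.thm}, \ref{lp.thm} and \ref{sparse.thm}.

\subsection{Proof of Lemma \ref{assouad.lem}}\label{assouad.pf}

If $m>S$, the $S$ largest margins carry at least a fraction $S/m$ of $\|\gamma\|_2^2$. So we may assume that $m\le S$. The value vectors of the $2^m$ shattering functions have a convex hull whose support function at $v\in\R^m$ is at least $\sum_j\gamma_j|v_j|$. This hull contains the box $\prod_j[-\gamma_j,\gamma_j]$. By convexity, for every $\xi$ some $f\in\F$ satisfies $f(\by_j)=\xi_j\gamma_j$ for all $j$.

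Set
\begin{equation*}
p_j=\frac{\gamma_j^2}{2\|\gamma\|_2^2}+\frac1{2m},\qquad t_j=(8Sp_j)^{-1/2}\le\frac12.
\end{equation*}
Under $\nu_\xi$, let the input be $\by_j$ with probability $p_j$, and let its label be $\pm\xi_j\gamma_j$ with probability $(1\pm t_j)/2$. By the triangle inequality, the excess risk of any predictor $\hat f$ is at least $\sum_jp_jt_j|\hat f(\by_j)-\xi_j\gamma_j|$.

Changing only $\xi_j$ changes the law of the sample by the relative entropy
\begin{equation*}
Sp_jt_j\ln\frac{1+t_j}{1-t_j}\le4Sp_jt_j^2=\frac12,
\end{equation*}
and hence by at most $1/2$ in total variation, by Pinsker's inequality. Since $|v-\gamma_j|+|v+\gamma_j|\ge2\gamma_j$ for all $v\in\R$, the average over $\xi$ of $\E|\hat f(\by_j)-\xi_j\gamma_j|$ is at least $\gamma_j/2$. Therefore
\begin{equation*}
\Risk_S(\F)\ge\frac1{2\sqrt{8S}}\sum_{j=1}^m\sqrt{p_j}\,\gamma_j\ge\frac{\|\gamma\|_2}{8\sqrt S}.
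\end{equation*}

\subsection{Proof of Theorem \ref{upper.thm}}\label{upper.pf}

Each vertex has its own bias, so we need a contraction inequality that is uniform in the bias. Set $\phi_t(s)=\sigma(s+t)-\sigma(t)$, applied to vectors componentwise. Let $\bg=(g_1,\ldots,g_S)$ be a standard Gaussian vector.

\begin{lemma}\label{contraction.lem}
For every bounded set $T\subset\R^S$ and $1\le p<\infty$,
\begin{equation*}
\Big(\E\sup_{\bz\in T,\,t\in\R}|\bg^T\phi_t(\bz)|^p\Big)^{1/p}\le C\Big(\E\sup_{\bz\in T}|\bg^T\bz|^p\Big)^{1/p}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume that $\mathbf 0\in T$. Set $R=\sup_{\bz\in T}\|\bz\|_2$. Talagrand's majorizing measure theorem \cite[Chapter 2]{Talagrand} states that
\begin{equation}\label{mm.eq}
\E\sup_{\bz\in T}|\bg^T\bz|\asymp\inf\sup_{\bz\in T}\sum_{k\ge0}2^{k/2}\dist(\bz,T_k),
\end{equation}
where the infimum is over all $T_k\subset T$ with $T_0=\{\mathbf 0\}$ and $\#T_k\le2^{2^k}$.

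As $t$ increases, $\phi_t(s)$ moves continuously and monotonically from $0$ to $s$. Hence $v(t)=\|\phi_t(\bz)\|_2^2$ increases continuously from $0$ to $\|\bz\|_2^2$, and
\begin{equation*}
\|\phi_t(\bz)-\phi_{t'}(\bz)\|_2^2\le|v(t)-v(t')|.
\end{equation*}
So for every $n\ge1$ the curve $\{\phi_t(\bz):t\in\R\}$ contains an $R/\sqrt n$-net of at most $n$ points.

Let $T'=\{\phi_t(\bz):\bz\in T,\ t\in\R\}$. Put $T_0'=\{\mathbf 0\}$, and let $T'_{k+1}$ be the union of these nets over $\bz\in T_k$, with $n=2^{2^k}$. Then $\#T'_{k+1}\le2^{2^{k+1}}$. Since $\phi_t$ is a contraction,
\begin{equation*}
\dist(\phi_t(\bz),T'_{k+1})\le\dist(\bz,T_k)+R\,2^{-2^{k-1}}.
\end{equation*}
Applying \eqref{mm.eq} to $T'$ and $T$ gives
\begin{equation*}
\E\sup_{\bz\in T'}|\bg^T\bz|\le C\,\E\sup_{\bz\in T}|\bg^T\bz|+CR.
\end{equation*}
The supremum over $T'$ is an $R$-Lipschitz function of $\bg$. By Gaussian concentration, its $L^p$-norm exceeds its mean by at most $C\sqrt p\,R$. Finally, $\sqrt p\,R\le C\sup_{\bz\in T}(\E|\bg^T\bz|^p)^{1/p}$.
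\end{proof}

\begin{proof}[Proof of Theorem \ref{upper.thm}]
Fix $\bx_1,\ldots,\bx_S\in\Omega$. Set $\bX=\sum_ig_i\bx_i$ and
\begin{equation*}
Y(n)=\sup_{\|\bH\|_{p\to p}\le1,\ t\in\R}\Big|\sum_{i=1}^Sg_i\phi_t\big((\bH\bx_i)(n)\big)\Big|,\quad n\in V,
\end{equation*}
where $\bH$ runs over $\W$. Subtract $\sigma(\bc)$ from $\sigma(\bH\bx_i+\bc)$, and replace the signs by Gaussian variables using Jensen's inequality. This gives
\begin{equation}\label{upper.eq1}
\E\sup_{f\in\F_p(\W)}\sum_{i=1}^S\xi_if(\bx_i)\le\sqrt S+\sqrt{\pi/2}\,\E\|Y\|_p.
\end{equation}
By Lemma \ref{contraction.lem}, $\E Y(n)^p\le C^p\,\E(\M\bX)(n)^p$ for each $n$. Summing over $n$, we obtain
\begin{equation}\label{upper.eq2}
\big(\E\|Y\|_p^p\big)^{1/p}\le C\kappa_p\big(\E\|\bX\|_p^p\big)^{1/p}
\le C\kappa_p\sqrt p\,\Big\|\sum_{i=1}^S|\bx_i|^2\Big\|_{p/2}^{1/2}\le C\kappa_p\sqrt{pS}.
\end{equation}
As $\kappa_p\ge1$, the theorem follows from \eqref{upper.eq1} and \eqref{upper.eq2}.
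\end{proof}

\subsection{Proof of Theorem \ref{band.thm}}\label{band.pf}

We need two lemmas. The first constructs the bands. It uses two classical devices: majorization by polynomials without zeros in a half-plane \cite{Levin}, and a local scale defined by a level set of an extremal function, cf.\ \cite{PV}.

\begin{lemma}\label{polynomial.lem}
Let $\Lambda\subset\R$ be finite, $0\le L<\#\Lambda$ and $0<\tau\le1/2$. There exist a partition $I_1,\ldots,I_m$ of $\Lambda$, points $\lambda_j\in I_j$, numbers $\eta_j>0$ and polynomials $q_j\in\Pi_L$ such that for every $j$,
\begin{itemize}
\item[(i)] $|t-\lambda_j|\le\tau\eta_j$ for all $t\in I_j$;
\item[(ii)] $|h(z)|\le e^7\|h\|_\Lambda$ for all $h\in\Pi_L$ and all complex $z$ with $|z-\lambda_j|\le\eta_j$;
\item[(iii)] $q_j(\lambda_j)=1$ and $\sum_{i=1}^mq_j(\lambda_i)^2\le C_0\tau^{-3/2}$, where $C_0$ is an absolute constant.
\end{itemize}
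\end{lemma}

\begin{proof}
If $L=0$, take $m=1$, $q_1=1$ and $\eta_1$ large. Now let $L\ge1$.

\smallskip
\emph{Step 1: the local scale.} Let $\mathcal E$ be the set of complex polynomials $P$ of degree at most $L$ that have no zeros in the upper half-plane and satisfy
\begin{equation*}
|P|\ge1\ \text{ on }\R,\qquad|P|\le\sqrt2\ \text{ on }\Lambda.
\end{equation*}
This set is compact, by $\#\Lambda>L$ and Hurwitz's theorem. For $P\in\mathcal E$ and $t\in\R$, factorization shows that $y\mapsto|P(t+\ii y)|$ is a product of positive, nondecreasing, convex functions on $[0,\infty)$. It is therefore nondecreasing and convex. In particular $\ln|P|$ is nonnegative and harmonic on the upper half-plane. Define the continuous function
\begin{equation*}
G(z)=\max_{P\in\mathcal E}\ln|P(z)|,\quad\operatorname{Im}z\ge0.
\end{equation*}

If $h\in\Pi_L$ and $\|h\|_\Lambda\le1$, then $1+h^2=|P|^2$ on $\R$ for some $P\in\mathcal E$. The maximum principle applied to $h/P$ gives
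\begin{equation}\label{major.eq}
|h(t\pm\ii y)|\le e^{G(t+\ii y)},\quad t\in\R,\ y\ge0.
\end{equation}
Taking $h$ nonconstant shows that $G(t+\ii y)\to\infty$ as $y\to\infty$. Since $G\le\ln\sqrt2$ on $\Lambda$, for each $\lambda\in\Lambda$ we can fix $\eta(\lambda)>0$ and $P_\lambda\in\mathcal E$ such that
\begin{equation*}
e^{G(\zeta_\lambda)}=|P_\lambda(\zeta_\lambda)|=4,\quad\text{where }\zeta_\lambda=\lambda+\ii\eta(\lambda).
\end{equation*}

Harnack's inequality in the half-plane gives
\begin{equation*}
G(z)\le\frac{|z-\bar w|^2}{\operatorname{Im}z\,\operatorname{Im}w}\,G(w).
\end{equation*}
Taking $w=\zeta_\lambda$, we obtain
\begin{equation}\label{harnack.eq}
G(t+\ii R\eta(\lambda))\le5R\ln4\le7R\quad\text{if }R\ge1\text{ and }|t-\lambda|\le R\eta(\lambda).
\end{equation}
By \eqref{major.eq} and the monotonicity of $G$ on vertical lines,
\begin{equation}\label{growth.eq}
|h(z)|\le e^{7R}\|h\|_\Lambda\quad\text{if }h\in\Pi_L,\ R\ge1\text{ and }|z-\lambda|\le R\eta(\lambda).
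\end{equation}

We also claim that, for $R\ge1$ and $\lambda,\lambda'\in\Lambda$,
\begin{equation}\label{compare.eq}
|\lambda-\lambda'|\le R\max(\eta(\lambda),\eta(\lambda'))\quad\Longrightarrow\quad e^{-7R}\le\frac{\eta(\lambda)}{\eta(\lambda')}\le e^{7R}.
\end{equation}
Indeed, suppose that $\eta(\lambda)\ge\eta(\lambda')$ and put $y=R\eta(\lambda)$. By \eqref{harnack.eq} and convexity,
\begin{equation*}
e^{7R}\ge|P_{\lambda'}(\lambda'+\ii y)|\ge4+(4-\sqrt2)\Big(\frac y{\eta(\lambda')}-1\Big)\ge\frac{\eta(\lambda)}{\eta(\lambda')}.
\end{equation*}

\smallskip
\emph{Step 2: the bands and the polynomials.} Having chosen $I_1,\ldots,I_{j-1}$, let $\lambda_j$ maximize $\eta$ among the remaining points of $\Lambda$. Set $\eta_j=\eta(\lambda_j)$, and let $I_j$ consist of the remaining points within distance $\tau\eta_j$ of $\lambda_j$. Then (i) holds, (ii) is \eqref{growth.eq} with $R=1$, and
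\begin{equation}\label{separate.eq}
|\lambda_i-\lambda_j|>\tau\max(\eta_i,\eta_j),\quad i\ne j.
\end{equation}
For $\lambda=\lambda_j$, the function
\begin{equation*}
t\longmapsto\frac{-\ii\eta_j}{t-\zeta_\lambda}\Big(1-\frac{P_\lambda(t)}{P_\lambda(\zeta_\lambda)}\Big)
\end{equation*}
is a polynomial of degree less than $L$, and its real part at $t=\lambda_j$ is at least $1-\sqrt2/4$. Let $q_j$ be its real part on $\R$, normalized so that $q_j(\lambda_j)=1$. As $(4+\sqrt2)/(4-\sqrt2)<3$,
\begin{equation}\label{decay.eq}
|q_j(t)|\le\frac{3\eta_j}{\max(\eta_j,|t-\lambda_j|)},\quad t\in\Lambda.
\end{equation}

\smallskip
\emph{Step 3: sums over $j$.} Fix $i$ and $R\ge1$, and consider the indices $j$ with $|\lambda_i-\lambda_j|\le R\eta_j$. By \eqref{compare.eq}, their scales $\eta_j$ lie in at most $CR$ dyadic intervals $[2^l,2^{l+1})$. By \eqref{separate.eq}, each such interval accounts for at most $1+4R/\tau$ of them. So there are at most $CR^2/\tau$ such indices. In view of \eqref{decay.eq}, the $k$-th largest of the numbers $q_j(\lambda_i)^2$, $1\le j\le m$, is then at most $C/(\tau k)$. Consequently every set $J$ of $n\ge1$ indices satisfies
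\begin{equation}\label{row.eq}
\sum_{j\in J}q_j(\lambda_i)^2\le C\tau^{-1}\ln(2n).
\end{equation}

\smallskip
\emph{Step 4: sums over $i$.} Fix $k$ and $R\ge1$. Let $J=\{j:|\lambda_j-\lambda_k|\le R\eta_k\}$ and $n=n(R)=\#J$. By \eqref{growth.eq} and \eqref{decay.eq}, every $q_j$ is bounded by $3e^{14R}$ on the disc of radius $2R\eta_k$ about $\lambda_k$. Let $\tilde q_j$ be its Taylor polynomial of degree less than $r$ at $\lambda_k$. By Cauchy's estimates, $|q_j-\tilde q_j|\le6e^{14R}2^{-r}$ on the concentric disc of radius $R\eta_k$. This is at most $1/(2n)$ for some $r\le CR\ln(2n)$.

The matrix $\bB=(\tilde q_j(\lambda_i))_{i,j\in J}$ has rank at most $r$ and trace at least $n/2$. By \eqref{row.eq}, its Frobenius norm satisfies $\|\bB\|_F^2\le C\tau^{-1}n\ln(2n)$. From
\begin{equation}\label{rank.eq}
(\tr\bB)^2\le\operatorname{rank}(\bB)\,\|\bB\|_F^2
\end{equation}
we get $n\le C\tau^{-1}R\ln^2(2n)\le C\tau^{-1}Rn^{1/3}$. Hence $n(R)\le C(R/\tau)^{3/2}$, and \eqref{decay.eq} yields
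\begin{equation*}
\sum_{i=1}^mq_k(\lambda_i)^2\le36\sum_{l\ge0}4^{-l}n(2^l)\le C_0\tau^{-3/2}.
\end{equation*}
This proves (iii).
\end{proof}

The second lemma is a fractional form of vector balancing. Up to constants it follows from the recent solution of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}. The fractional form is enough here because the Barron ball is closed under averaging, and it has a short proof by Fisher information, cf.\ \cite{SV}.

\begin{lemma}\label{balance.lem}
Let $\bB$ be a real matrix whose columns have Euclidean norm at most one. Then there is a random vector $\bu=(u_j)$ such that $\|\bu\|_\infty\le1$, $\|\bB\bu\|_\infty\le1$ and $\E|u_j|\ge1/21$ for all $j$.
\end{lemma}

\begin{proof}
Let $\br_i^T$ run over the nonzero rows of $\bB$ and the rows of the identity matrix. Then $\sum_i\br_i(j)^2\le2$ for each $j$. Set $\varphi(s)=\max(0,1-s^2)^3$, and let $\bu$ have density $w$ proportional to $\prod_i\varphi(\br_i^T\bu)$. Both $\ell^\infty$ bounds hold on its support.

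Put $\psi=-\ln\varphi$ on $(-1,1)$ and $\Psi(\bu)=\sum_i\psi(\br_i^T\bu)$. Marginals of log-concave functions are log-concave \cite{Prekopa}. Hence the density of $\br_i^T\bu$ is $\varphi(s)$ times an even log-concave function, which is nonincreasing in $|s|$. The function $\psi''(s)=6(1+s^2)(1-s^2)^{-2}$ increases with $|s|$, so Chebyshev's association inequality gives
\begin{equation*}
\E\psi''(\br_i^T\bu)\le\frac{\int_{-1}^1\psi''\varphi}{\int_{-1}^1\varphi}=\frac{48/5}{32/35}=\frac{21}2.
\end{equation*}
The density $w$ is $C^2$ and compactly supported. From $\int\partial_j^2w=0$ and $\int u_j\partial_jw=-1$ we obtain
\begin{equation*}
\E(\partial_j\Psi)^2=\sum_i\br_i(j)^2\,\E\psi''(\br_i^T\bu)\le21,\qquad\E(u_j\partial_j\Psi)=1.
\end{equation*}
By the Cauchy--Schwarz inequality, $\E|u_j|\ge\E u_j^2\ge1/21$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{band.thm}]
Replacing $L$ by $d_L-1$ does not change $\W_L$, so we assume that $L<\#\Lambda$. Set $\delta=1/252$ and $\Gamma=(C_0\tau^{-3/2})^{1/2}\ge1$. Since $\tau\Gamma=C_0^{1/2}\tau^{1/4}$, we can fix an absolute constant $\tau$ with
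\begin{equation}\label{tau.eq}
8e^7\tau\Gamma\le\delta.
\end{equation}
Take the partition from Lemma \ref{polynomial.lem}, and define $\omega(t)=(t-\lambda_j)/\eta_j$ for $t\in I_j$. Then $|\omega|\le\tau$ on $\Lambda$. By Cauchy's estimates, every $h\in\Pi_L$ has an expansion
\begin{equation}\label{taylor.eq}
h(t)=\sum_{r\ge0}h_{j,r}\,\omega(t)^r\ \text{ on }I_j,\qquad|h_{j,r}|\le e^7\|h\|_\Lambda.
\end{equation}
It follows that
\begin{equation}\label{osc.eq}
\max_{t\in I_j}|h(t)-h(\lambda_j)|\le2e^7\tau\|h\|_\Lambda\quad\text{and}\quad\|h\|_\Lambda\le2\max_j|h(\lambda_j)|.
\end{equation}
The second inequality gives $m\ge d_L$. Applying \eqref{rank.eq} to the matrix $(q_j(\lambda_i))_{1\le i,j\le m}$, whose rank is at most $d_L$, gives $m\le\Gamma^2d_L$.

\medskip
(i) Choose a unit vector $\bx$ with $\|\M\bx\|_2=\kappa(\W_L)$, and let $\ba=\M\bx/\kappa(\W_L)$. By \eqref{taylor.eq},
\begin{equation*}
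\M\bx\le e^7\sum_{r\ge0}\sum_{j=1}^m|\bP_j\,\omega(\bS)^r\bx|.
\end{equation*}
The projections $\bP_j$ are mutually orthogonal, and so
\begin{equation*}
\kappa(\W_L)=\ba^T\M\bx\le e^7\sum_{r\ge0}\sum_{j=1}^m\beta_j(\ba)\|\bP_j\,\omega(\bS)^r\bx\|_2\le e^7\|\beta(\ba)\|_2\sum_{r\ge0}\tau^r.
\end{equation*}
This proves (i).

\medskip
(ii) Write $\beta_j=\beta_j(\ba)$, and choose unit vectors $\by_j=\bP_j\by_j$ with $\ba^T|\by_j|=\beta_j$.

First we pass to a set of bands that interact weakly. Select each index independently with probability $\epsilon=\delta^2/(2\Gamma^2)$. Keep a selected index $j$ if the sum of $q_j(\lambda_i)^2$ over the other selected indices $i$ is at most $\delta^2$. By Lemma \ref{polynomial.lem}(iii) and Markov's inequality, each index is kept with probability at least $\epsilon/2$. Hence there is a set $J$ such that
\begin{equation}\label{select.eq}
\sum_{j\in J}\beta_j^2\ge\frac\epsilon2\sum_{j=1}^m\beta_j^2\quad\text{and}\quad\sum_{i\in J\setminus\{j\}}q_j(\lambda_i)^2\le\delta^2\ \text{ for all }j\in J.
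\end{equation}
We discard from $J$ the indices with $\beta_j=0$.

Next, given $A\subset J$, we construct a random filter that passes the bands in $A$ and nearly stops those in $J\setminus A$. Consider the matrix with columns indexed by $j\in A$ and with rows
\begin{equation*}
\Big(\frac{q_j(\lambda_i)}{2\Gamma}\Big)_{j\in A},\ 1\le i\le m,\qquad\text{and}\qquad\Big(\frac{q_j(\lambda_i)\,1_{\{i\ne j\}}}{2\delta}\Big)_{j\in A},\ i\in J.
\end{equation*}
Its columns have norm at most one. Let $\bu$ be the random vector from Lemma \ref{balance.lem}. Put $u_i=0$ for $i\in J\setminus A$ and
\begin{equation*}
h=\sum_{j\in A}u_jq_j\in\Pi_L.
\end{equation*}
The first group of rows and \eqref{osc.eq} give $\|h\|_\Lambda\le4\Gamma$. The second group gives $|h(\lambda_i)-u_i|\le2\delta$ for $i\in J$. By \eqref{tau.eq} and \eqref{osc.eq}, we conclude that $|h-u_i|\le3\delta$ on $I_i$ for $i\in J$. Thus the vector $h(\bS)\by_i-u_i\by_i$ lies in the range of $\bP_i$ and has norm at most $3\delta$. By the maximality in the definition of $\beta_i$,
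\begin{equation}\label{switch.eq}
\big|\ba^T|h(\bS)\by_i|-|u_i|\beta_i\big|\le3\delta\beta_i,\quad i\in J.
\end{equation}

Finally we average over the filter. Let $F_A(\bx)=\E\,\ba^T|h(\bS)\bx|$, with $F_\emptyset=0$. By \eqref{abs.eq}, $F_A/(8\Gamma)\in\F(\W_L)$. By \eqref{switch.eq},
\begin{equation*}
F_A(\by_i)\ge\Big(\frac1{21}-3\delta\Big)\beta_i\ \text{ for }i\in A,\qquad F_A(\by_i)\le3\delta\beta_i\ \text{ for }i\in J\setminus A.
\end{equation*}
Since $1/21-6\delta=1/42$, the functions $(F_A-F_{J\setminus A})/(16\Gamma)\in\F(\W_L)$, $A\subset J$, shatter the signals $\by_i$, $i\in J$, with margins $\gamma_i=\beta_i/(672\Gamma)$. Together with \eqref{select.eq}, this proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{flat.thm}}\label{flat.pf}

Let $d=\dim\W$. By John's ellipsoid theorem, $\W$ has a basis $\bH_1,\ldots,\bH_d$ such that
\begin{equation*}
\Big\|\sum_{i=1}^dv_i\bH_i\Big\|_{2\to2}\le\|v\|_2\le\sqrt d\,\Big\|\sum_{i=1}^dv_i\bH_i\Big\|_{2\to2},\quad v\in\R^d.
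\end{equation*}
The $\bH_i$ have a common orthonormal eigenbasis, so the first inequality gives $\|\sum_i\bH_i^2\|_{2\to2}\le1$. The second gives $(\M\bx)(n)^2\le d\sum_i(\bH_i\bx)(n)^2$. Summing over $n$ proves that $\kappa(\W)^2\le d$.

Now assume \eqref{flat.eq}. Take the partition of Theorem \ref{band.thm} and $\ba=N^{-1/2}\mathbf 1$. The projections $\bP_j$ also satisfy \eqref{flat.eq}. For a standard Gaussian vector $\bg\in\R^N$ we therefore have
\begin{equation*}
\beta_j(\ba)\sqrt{\tr\bP_j}\ge\E\,\ba^T|\bP_j\bg|=\sqrt{\frac2{\pi N}}\sum_{n\in V}\sqrt{\bP_j(n,n)}\ge\sqrt{\frac{2\tr\bP_j}{\pi B}}.
\end{equation*}
Hence $\beta_j(\ba)^2\ge2/(\pi B)$ for all $j$. The lower bound follows from \eqref{band.eq} and $m\ge d_L$.

\subsection{Proof of Theorem \ref{deep.thm}}\label{deep.pf}

Taking the identity filter in \eqref{layer.def} shows that $\mathcal Z_l\subset\mathcal Z_{l+1}$ for $l\ge1$. So $\F^{(D)}$ contains $\F(\Wall)$ and shatters the same signals. The lower bound follows from Theorem \ref{band.thm}, Lemma \ref{assouad.lem} and Corollary \ref{correlator.cor}.

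For the upper bound, fix $\bx_1,\ldots,\bx_S\in\Omega$. For $\bz\in\mathcal Z_l$ set $\bX_\bz=\sum_ig_i(\bz(\bx_i)-\bz(\mathbf 0))$, and let
\begin{equation*}
R_l(n)=\Big(\E\sup_{\bz\in\mathcal Z_l}|\bX_\bz(n)|^2\Big)^{1/2},\quad n\in V.
\end{equation*}
By \eqref{upper.eq2}, $\|R_1\|_2\le C\|\bQ\|_{2\to2}^{1/2}\sqrt S$. If $\bz\in\mathcal Z_{l+1}$ has the form \eqref{layer.def}, then
\begin{equation*}
\big(\bz(\bx)-\bz(\mathbf 0)\big)(n)=\phi_t\Big(\sum_m\big(\bH_m(\bz_m(\bx)-\bz_m(\mathbf 0))\big)(n)\Big)
\end{equation*}
for some $t$ that does not depend on $\bx$. Every $\bH\in\Wall$ satisfies $|\bH(n,n')|\le\|\bH\|_{2\to2}\bQ(n,n')$, and so
\begin{equation*}
\Big|\sum_m(\bH_m\bX_{\bz_m})(n)\Big|\le\sum_{n'}\bQ(n,n')\sup_{\bz'\in\mathcal Z_l}|\bX_{\bz'}(n')|.
\end{equation*}
Lemma \ref{contraction.lem} and Minkowski's inequality now give $R_{l+1}\le C\bQ R_l$. Therefore $\|R_D\|_2\le C^D\|\bQ\|_{2\to2}^{D-1/2}\sqrt S$. As in \eqref{upper.eq1},
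\begin{equation*}
\E\sup_{f\in\F^{(D)}}\sum_{i=1}^S\xi_if(\bx_i)\le\sqrt S+\sqrt{\pi/2}\,\|R_D\|_2,
\end{equation*}
and \eqref{erm.eq} completes the proof.

\subsection{Proof of Theorem \ref{lp.thm}}\label{lp.pf}

Since $(\M\bx)(n)\le\|\bx\|_p$ for each $n$, we have $\kappa_p\le N^{1/p}$. The upper bound follows from Theorem \ref{upper.thm} and \eqref{erm.eq}.

For the lower bound we use Bourgain's theorem on $\Lambda(p)$-sets \cite[Theorem 1]{Bourgain}. It states that any $N$ mutually orthogonal functions $\varphi_k$ bounded by one on a probability space have a subfamily, indexed by a set $J$ with $\#J\ge N^{2/p}$, such that $\|\sum_{k\in J}v_k\varphi_k\|_{L^p}\le C_p\|v\|_2$ for all $v$. Apply it to $\varphi_k=\sqrt{N/B}\,\bu_k$ and the uniform probability measure on $V$. For $A\subset J$, the filter $\bH_A=\sum_{k\in A}\bu_k\bu_k^T$ satisfies
\begin{equation*}
\|\bH_A\bx\|_{L^p}\le C_p\sqrt B\,\|\bH_A\bx\|_{L^2}\le C_p\sqrt B\,\|\bx\|_{L^p}.
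\end{equation*}
Set $\ba=N^{-1/p'}\mathbf 1$ and $\by_k=\bu_k/\|\bu_k\|_p$. Then
\begin{equation*}
\ba^T|\by_k|=\frac{\|\bu_k\|_{L^1}}{\|\bu_k\|_{L^p}}\ge\frac{\|\bu_k\|_{L^2}^2}{\|\bu_k\|_\infty^2}\ge\frac1B.
\end{equation*}
By \eqref{abs.eq}, the functions $\ba^T(|\bH_A\bx|-|\bH_{J\setminus A}\bx|)/(4C_p\sqrt B)$ belong to $\F_p(\Wall)$. They shatter $\by_k$, $k\in J$, with margins $1/(4C_pB^{3/2})$, and Lemma \ref{assouad.lem} applies.

\subsection{Proof of Theorem \ref{sparse.thm}}\label{sparse.pf}

We take a Reed--Muller codeword as the filter, and let the sparse input specify the queries of the local decoder \cite{Yekhanin}. The link between locally decodable codes and slow uniform convergence of sample means is due to Bri\"et, Dvir and Gopi \cite{BDG}. In our setting the codeword must also have a nearly flat spectrum.

Let $s$ be a large power of two, $r=\lfloor s^\alpha\rfloor$ and $N=s^r$. Then $s^\alpha\le\ln N\le s-2$. Identify the hypercube with the additive group of $\mathbb F_s^r$, so that $\Wall$ consists of all convolutions on this group. Fix an additive character $\chi$ mapping $\mathbb F_s$ onto $\{-1,1\}$.

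The monomials of degree $s-1$ in $r$ variables are linearly independent as functions on $\mathbb F_s^r$. Their number is
\begin{equation*}
m=\binom{s+r-2}{r-1}\ge\frac{s^{r-1}}{r^r}\ge\frac{N^{1-\alpha}}s.
\end{equation*}
Hence there are nonzero points $v_1,\ldots,v_m$ at which a homogeneous polynomial of degree $s-1$ can take arbitrary values. Let $\by_j$ be $s^{-1/2}$ times the indicator of the line $\mathbb F_sv_j$. It is a unit vector with $s$ nonzero entries.

Given $\xi\in\{-1,1\}^m$, choose a homogeneous polynomial $P_0$ of degree $s-1$ with $\chi(P_0(v_j))=\xi_j$ for all $j$. Let $P_1$ be a uniformly random polynomial of degree at most $s-2$, and put $b(n)=\chi(P_0(n)+P_1(n))$. The sum $\sum_{t\in\mathbb F_s}t^l$ equals $0$ for $0\le l\le s-2$ and $1$ for $l=s-1$. Therefore
\begin{equation}\label{decode.eq}
\prod_{t\in\mathbb F_s}b(n+tv_j)=\chi(P_0(v_j))=\xi_j\quad\text{for all }n\text{ and }j.
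\end{equation}

By polynomial interpolation, any $s-1$ of the values $b(n)$ are independent uniform signs. By Khintchine's inequality, each of the $N$ unnormalized Fourier coefficients of $b$ has $(s-2)$-th moment at most $(sN)^{(s-2)/2}$. So we can fix $P_1$ for which all of them are bounded by $N^{1/(s-2)}\sqrt{sN}\le e\sqrt{sN}$. The filter
\begin{equation*}
(\bH\bx)(n)=\sqrt{s/N}\sum_{n'}b(n+n')\bx(n')
\end{equation*}
then satisfies $\|\bH\|_{2\to2}\le es$ and $\sqrt N(\bH\by_j)(n)=\sum_tb(n+tv_j)$.

The function
\begin{equation*}
\vartheta(w)=1-\sigma(w+s)-2\sum_{l=1}^{s-1}(-1)^l\sigma(w+s-2l)
\end{equation*}
takes the value $(-1)^l$ at $w=2l-s$ for $0\le l\le s$. As $s$ is even, it maps a sum of $s$ signs to their product. By \eqref{decode.eq}, the function
\begin{equation*}
F(\bx)=\frac1N\sum_n\vartheta\big(\sqrt N(\bH\bx)(n)\big)
\end{equation*}
satisfies $F(\by_j)=\xi_j$ for all $j$. With $\ba=N^{-1/2}\mathbf 1$, it is the constant $\ba^T\sigma(\ba)=1$ plus a combination of neurons $\ba^T\sigma(\bH\bx+t\ba)$, $|t|\le s$, whose coefficients have absolute sum less than $2s$. Its Barron norm is thus at most $1+2(e+1)s^2\le8s^2$. Hence $\F(\Wall)$ shatters $\by_1,\ldots,\by_m$ with margins $1/(8s^2)$, and the theorem follows from Lemma \ref{assouad.lem}.

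\section{Conclusion and discussions}

We have shown that the sample complexity of the Euclidean graph Barron space is determined, on every graph and for every filter degree, by the best constant in a maximal inequality for graph filters. For unrestricted spectral filters, learning at a dimension-free rate $O(S^{-1/2})$ is equivalent to boundedness of the eigenfunction correlator, at every fixed depth. These statements concern the worst data distribution and make no claim about the cost of training.

Three questions remain. First, the two sides of \eqref{main.eq} need not match when $S<d_L$ and $\kappa(\W_L)^2$ is much smaller than $d_L$. Second, for polynomials of restricted degree in $K\ge2$ commuting shifts we have only the upper bound of Theorem \ref{upper.thm}, because Lemma \ref{polynomial.lem} uses one complex variable. Third, for $D\ge2$ the two bounds in Theorem \ref{deep.thm} involve different powers of $\|\bQ\|_{2\to2}$, and we do not know the invariant that gives the exact order.

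\end{document}
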